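# Budgeted Change Detection for Minimax Online Estimation under Drift, Heavy Tails and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems must track a drifting parameter from data that are heavy-tailed and occasionally corrupted. Sankararaman and Narayanaswamy (2023a) formalized this task for strongly convex losses and proved sublinear regret for clipped SGD, leaving a polynomial gap to the known lower bounds. We determine the minimax regret up to a constant factor. Suppose there are $T$ rounds, the total drift is $\Phi$, at most $\Lambda$ samples are corrupted, the domain has diameter $D$, and the noise covariance has trace at most $\sigma^2$ and operator norm at most $\nu^2$. The minimax regret is then of order

$$\min\Big\{DT,\ (\sigma^2T^2\Phi)^{1/3}+\sigma\sqrt T+\nu\sqrt{\Lambda T}+\Phi+D(1+\Lambda)\Big\}.$$

We also find the rate when the noise has only a moment of order $p\in(1,2)$. The upper bound contains no logarithm of $T$, holds with high probability, and is attained in polynomial time without knowing $T$, $\Phi$, $\Lambda$ or the confidence level. Its main ingredient is a change detector that pays for disjoint confidence balls out of a linearly growing budget. Finally, we show that no estimator attains this rate when the noise scale is unknown as well.

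## 1 Introduction

In online estimation, a learner receives one sample per round and must maintain an estimate of a parameter of the current distribution, such as a mean or a vector of regression coefficients. The classical theory assumes that this distribution is fixed, that its tails are light, and that every sample is genuine. Each assumption has been relaxed in its own line of work: *non-stationary* optimization (Besbes et al., 2015), *heavy-tailed* estimation (Devroye et al., 2016), and *outlier-robust* estimation (Diakonikolas et al., 2020).

Dropping all three is harder, because an unusual observation may then be a change, a tail event or a corruption. Sankararaman and Narayanaswamy (2023a) introduced this problem as *online robust non-stationary estimation*. They showed that clipped SGD with step size $T^{-\alpha}$, $\alpha<1$, tolerates all three effects. However, such a step size leaves an error of order $T^{-\alpha/2}$ per round on a stationary stream, and it needs order $T^{\alpha}$ rounds to absorb a jump. Methods that adapt to the drift lose logarithmic factors and assume light tails and clean data (Baby and Wang, 2019; Huang and Wang, 2023). To our knowledge, the optimal regret has remained open even for a scalar mean with finite variance.

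We settle this question in every dimension, and we allow infinite variance. The paper proceeds as follows.

- Section 2 defines the problem and gives a regret lower bound. It also shows that ignorance of the noise scale costs a polynomial factor.
- Section 3 collects the known tools that we use.
- Section 4 presents `Budget-Detector` and the estimator `Robust-Track`, whose regret matches the lower bound up to a constant.

Appendix A discusses related work, Appendix B contains the proofs, and Appendix C bounds the computational cost.

## 2 Problem Formulation

This section describes the model and the performance measure, and then states what no estimator can achieve. Throughout, $p\in(1,2]$, $q=p/(p-1)\ge2$, and vector norms are Euclidean.

### 2.1 Estimation Setting

**Drifting targets.** Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter at most $D$. A known loss $\ell(z,\theta)$ has gradient $g(z,\theta)$ in $\theta$. Distributions $P_1,\dots,P_T$ are fixed in advance. The risk $F_t(\theta)=\mathbb E_{Z\sim P_t}\ell(Z,\theta)$ has gradient $\mathbb E_{Z\sim P_t}g(Z,\theta)$. The *target* $\theta_t\in\Theta$ satisfies, for constants $0<m\le M$ and all $\theta\in\Theta$,

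$$\langle\nabla F_t(\theta),\theta-\theta_t\rangle\ge m\|\theta-\theta_t\|^2,\qquad \|\nabla F_t(\theta)\|\le M\|\theta-\theta_t\|.\tag{1}$$

This holds if $F_t$ is $m$-strongly convex and $M$-smooth and its unconstrained minimizer $\theta_t$ lies in $\Theta$. *Mean estimation* is the case $g(z,\theta)=\theta-z$, with $m=M=1$.

**Heavy-tailed noise.** For all $t$ and $\theta\in\Theta$, the noise $\xi=g(Z,\theta)-\nabla F_t(\theta)$, with $Z\sim P_t$, satisfies

$$\mathbb E\|\xi\|^p\le(m\sigma)^p,\qquad\text{and, if }p=2,\qquad \operatorname{Cov}(\xi)\preceq(m\nu)^2I.\tag{2}$$

Here $0<\nu\le\sigma$. The choice $\nu=\sigma$ makes the second condition redundant. For $p<2$ we always set $\nu=\sigma$.

**Corruptions.** In round $t$, the learner first outputs $\hat\theta_t$. A sample $Z_t\sim P_t$ is then drawn independently of the past. An adversary sees $Z_t$ and the entire past, and shows the learner a point $X_t$. The round is *corrupted* if $X_t\ne Z_t$.

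**Definition 2.1 (Instance class).** The class $\mathcal I(\Phi,\Lambda)$ consists of the instances satisfying (1) and (2) in which $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le\Phi$ and at most $\Lambda$ rounds are corrupted.

### 2.2 Learning Goal

**Definition 2.2 (Regret).** The regret of an estimator is $\mathrm{Reg}_T=\sum_{t=1}^T\|\hat\theta_t-\theta_t\|$.

Our upper bounds also apply if the learner may see $X_t$ before answering, since it can ignore that sample. The rate that governs the problem is

$$\mathcal R(\Lambda)=\min\Big\{DT,\ (\sigma T)^{\frac q{q+1}}\Phi^{\frac1{q+1}}+\sigma T^{\frac1p}+\nu T^{\frac1p}\Lambda^{\frac1q}+\Phi+D(1+\Lambda)\Big\}.\tag{3}$$

### 2.3 Lower Bounds

**Theorem 2.3 (Regret lower bound).** *Consider mean estimation on a ball of diameter $D$ in dimension $d\ge\sigma^2/\nu^2$. There is an absolute constant $c>0$ such that every estimator satisfies*

$$\sup_{\mathcal I(\Phi,\Lambda)}\mathbb E[\mathrm{Reg}_T]\ge c\,\mathcal R(\Lambda).$$

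*Moreover, for every estimator and every $\delta\in[2e^{-T},1/4]$, some instance in $\mathcal I(0,0)$ has $\mathrm{Reg}_T\ge c\min\{DT,\nu T^{1/p}\log^{1/q}(2/\delta)\}$ with probability at least $\delta$.*

The theorem applies even to estimators that know every parameter of the class. The term $\nu T^{1/p}\Lambda^{1/q}$ arises because the adversary can erase the rare samples that carry the mean. It exceeds the direct cost $D\Lambda$ whenever $0<\Lambda<T(\nu/D)^p$.

Clipped SGD needs no information about the noise. The next result shows that this property is incompatible with minimax optimality.

**Proposition 2.4 (Unknown noise scale).** *Consider mean estimation on $\Theta=[0,1]$, with $\Phi=0$ and $\nu=\sigma$. For every estimator that is given neither $\sigma$ nor $\Lambda$, there are $\sigma$, $\Lambda$ and an instance in $\mathcal I(0,\Lambda)$ on which $\mathbb E[\mathrm{Reg}_T]\ge\frac1{48}T^{1/(pq)}\,\mathcal R(\Lambda)$.*

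For $p=2$ the loss is a factor of order $T^{1/4}$. We therefore assume from now on that the bounds in (1) and (2) are known.

## 3 Technical Preliminaries

We recall two estimators of a heavy-tailed mean, followed by the tools for combining and monitoring estimates.

### 3.1 Mean Estimation for Heavy-Tailed Vectors

If $\xi_1,\dots,\xi_s$ are independent centred vectors, symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{p/2}\le2^p\sum_i\mathbb E\|\xi_i\|^p.\tag{4}$$

When $\nu=\sigma$, this bound on plain averages is all we need. When $\nu<\sigma$, we also use the following result.

**Theorem 3.1 (Diakonikolas et al., 2020).** *There are absolute constants $\alpha_0,C>0$ and a polynomial-time algorithm with the following property. Let $\alpha\le\alpha_0$. Draw $N$ i.i.d. vectors with covariance $\Sigma\preceq\varsigma^2I$, and let an adversary who sees them replace at most $\alpha N$. Given the result, $\alpha$ and $\varsigma$, the algorithm returns, with probability at least $1-e^{-\alpha N}$, a point within $C(\sqrt{\operatorname{tr}\Sigma/N}+\varsigma\sqrt\alpha)$ of the mean.*

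### 3.2 Confidence Sets and Change Detection

**Disjoint confidence sets.** Two valid confidence sets for the same parameter must intersect. Comparing sets across time gives a change detector (Shekhar and Ramdas, 2024), which can trigger restarts under heavy-tailed noise (Genalti et al., 2025). Comparing sets across resolutions gives an adaptive estimator (Lepski, 1990; Goldenshluger and Nemirovski, 1997). We use both comparisons.

**Medians in a metric space** (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). For each point of a finite list, take the smallest ball around it that contains more than half of the list. A *median* is a point whose ball is smallest. If more than half of the list lies within $r$ of $u$, then a median lies within $3r$ of $u$. Indeed, its ball has radius at most $2r$ and contains a point of that majority.

**Maximal inequality** (Wiener, 1939). For a stationary nonnegative sequence $Y_1,Y_2,\dots$ and $x>0$,

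$$\mathbb P\Big(\sup_{n\ge1}\tfrac1n\textstyle\sum_{i\le n}Y_i>x\Big)\le\mathbb E[Y_1]/x.\tag{5}$$

**Light variables.** Call a random variable $\zeta\ge0$ *light* if $\mathbb Ee^\zeta\le2$. A light variable is at most $\log(2/\delta)$ with probability at least $1-\delta$. By convexity, any fixed convex combination of light variables is light.

Let $I_1,\dots,I_n$ be adapted indicators whose conditional means are at most predictable numbers $\rho_i$, and let $b\ge1$. Then there is a light $\zeta$ with

$$\textstyle\sum_iI_i\le e^b\sum_i\rho_i+\zeta/b.\tag{6}$$

To see this, set $Y=b\sum_iI_i-e^b\sum_i\rho_i$. Successive conditioning gives $\mathbb Ee^Y\le1$, so $\zeta=\max\{Y,0\}$ works.

## 4 Optimal Estimation under Drift, Heavy Tails and Corruption

We first build a detector that cleans a stream of unreliable estimates at one resolution. We then run one detector per resolution and combine their outputs.

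### 4.1 `Budget-Detector`

The detector receives points $y_1,y_2,\dots$, each regarded as the centre of a confidence ball of radius $r$. A ball may miss its target with constant probability, so a pair of disjoint balls need not indicate a change.

**Definition 4.1 (`Budget-Detector`).** The detector has a radius $r$ and a rate $\pi\in(0,1]$, and works in *epochs*. At the first index $s$ of an epoch, it sets $h=W=0$ and outputs the *anchor* $y_s$. At each later index $i$ it does the following.

1. If $\|y_i-y_s\|>2r$, there is a *conflict*: set $h\leftarrow h+1$ and then $W\leftarrow W+2^h$. Otherwise set $h\leftarrow\max\{h-1,0\}$.
2. If $W>\pi(i-s)$, raise an *alarm*, output $y_i$, and begin a new epoch at index $i+1$. Otherwise output $y_s$.

**Proposition 4.2 (Mistakes of `Budget-Detector`).** *Let $u_1,\dots,u_B$ be a deterministic sequence that changes value at most $K$ times, where $K\ge0$ is real, and let $b\ge1$. Let the points $y_i$ and indicators $x_i,f_i$ be adapted to a filtration $(\mathcal G_i)$. Suppose that*

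$$\|y_i-u_i\|\le r\ \text{ whenever }x_i=f_i=0,\qquad\mathbb P(f_i=1\mid\mathcal G_{i-1})\le\pi e^{-b}/18.$$

*Let $Q$ be the number of indices $i$ whose output is farther than $3r$ from $u_i$. Then there is a light $\zeta$ such that*

$$Q\le18\Big(1+\sum_ix_i+K\log_2\Big(1+\frac{\pi B}K\Big)+\frac\zeta b\Big),$$

*where the logarithmic term is zero if $K=0$.*

We call an index with $x_i=1$ *excused*, and one with $f_i=1$ a *fault*. Excused indices are arbitrary and cost a constant each. Faults may occur at a constant rate, yet the bound has no term linear in $B$.

**Remark 4.3 (Comparison with threshold rules).** The counter $h$ is a CUSUM statistic (Page, 1954). A fixed threshold on $h$ must be of order $\log B$ to suppress false alarms, which allows order $K\log B$ mistakes. Under our rule, an outdated anchor that survives $l$ consecutive conflicts spends at least $2^l$. All such periods draw on a total budget of $\pi B$, so concavity gives $K\log_2(1+\pi B/K)$. This logarithm is a constant at the resolution that determines the drift term of (3).

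### 4.2 `Robust-Track`

The points fed to each detector come from a subroutine that improves a rough guess. Fix a drift tolerance $\beta\in(0,1]$.

**Definition 4.4 (Refiner).** An $(\varepsilon,n,b,\pi)$-*refiner*, with $b\ge1$ and $\pi\in(0,1]$, takes a hint $v\in\Theta$ and the next $n$ observations, and returns $y\in\Theta$. Whenever $\|v-u\|\le2000\varepsilon$ and all $n$ targets lie within $\beta\varepsilon$ of a fixed $u\in\Theta$, it satisfies

$$\mathbb P\big(\|y-u\|>\varepsilon\text{ and fewer than }b\text{ of the }n\text{ rounds are corrupted}\ \big|\ \text{past}\big)\le\pi e^{-b}/18.$$

Set $\varepsilon_j=72^{-j}D$ for $j\ge0$. Level $j$ of the algorithm maintains a *centre*, whose value at the start of round $t$ is $c_{j,t}$.

> **Algorithm 1: `Robust-Track`**
>
> **Input:** a point $c_0\in\Theta$ and, for each $j\ge1$, an $(\varepsilon_j,n_j,b_j,\pi_j)$-refiner, where $n_j$ divides $n_{j+1}$ and $n_j\to\infty$.
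>
> All centres start at $c_0$. Level $0$ never changes its centre.
>
> Level $j\ge1$ cuts time into blocks of $n_j$ rounds. For each block $i\ge2$:
>
> 1. Take as hint a median of the points $c_{j-1,t}$, over the rounds $t$ of block $i-1$.
> 2. Run the refiner on block $i$ to obtain $y_i$.
> 3. Pass $y_i$ to the level's `Budget-Detector`, which has radius $2\varepsilon_j$ and rate $\pi_j$. Its output becomes the new centre.
>
> **Output in round $t$:** $\hat\theta_t=c_{j,t}$ for the largest $j\ge0$ such that every $1\le l\le j$ satisfies $t>2n_l$ and $\|c_{l,t}-c_{l-1,t}\|\le8\varepsilon_l+8\varepsilon_{l-1}$.

**Remark 4.5 (Prior knowledge).** With the refiners below, the algorithm uses $D,m,M,p,\sigma$ and $\nu$. It does not use $T$, $\Phi$, $\Lambda$ or the confidence level.

### 4.3 Theoretical Guarantees of `Robust-Track`

Call block $i\ge2$ of level $j$ *calm* if the targets travel a total distance of at most $\beta\varepsilon_j$ during blocks $i-1$ and $i$, counting only rounds up to $T$. Let $V_j$ be the number of blocks $i\ge2$ that begin by round $T$ and are not calm. Every increment belongs to at most two pairs of consecutive blocks, so $V_j\le2\Phi/(\beta\varepsilon_j)$. Also set

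$$H_j=\frac\Phi{\varepsilon_j}\log_2\Big(1+\frac{\pi_jT\varepsilon_j}{n_j\Phi}\Big),$$

with $H_j=0$ if $\Phi=0$.

**Theorem 4.6 (Regret decomposition).** *There is an absolute constant $C$ such that, for every instance in $\mathcal I(\Phi,\Lambda)$, every $J\ge0$ and $a\in\{1,2\}$, some light $\zeta$ satisfies*

$$\sum_{t=1}^T\|\hat\theta_t-\theta_t\|^a\le C\bigg(T\varepsilon_J^a+\sum_{j=1}^J\varepsilon_j^an_j\Big[\underbrace{V_j+H_j}_{\text{(A) drift}}+\underbrace{1}_{\text{(B) start-up}}+\underbrace{(\Lambda+\zeta)/b_j}_{\text{(C) corruption and tails}}\Big]\bigg).$$

The proof uses only the triangle inequality, so this reduction holds in any metric space for which refiners are available.

**Choosing the refiners.** We use gradient descent with estimated gradients, as in Prasad et al. (2020). Set

$$\lambda=\frac{m^2}{2M^2},\quad\beta=\frac\lambda8,\quad k=\Big\lceil\frac2\lambda\log2000\Big\rceil,\quad\bar\sigma=\frac{400k\sigma}\lambda,\quad\bar\nu=\frac{400k\nu}\lambda.$$

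The refiner splits its block into $k$ batches of size $s$ and starts at the hint $v_0$. On each batch it estimates the mean of the vectors $v_l-\frac m{M^2}g(X_t,v_l)$, and projects the estimate onto $\Theta$ to obtain $v_{l+1}$. It returns $v_k$.

**Lemma 4.7.** *There is a constant $C_0\ge1$, depending only on $M/m$, such that this procedure gives an $(\varepsilon,ks,b,\pi)$-refiner with the following parameters.*

- *Coarse case, $\varepsilon\ge\bar\sigma$: $s=1$, $b=1$ and $\pi=(\bar\sigma/\varepsilon)^p$.*
- *Fine case, $\varepsilon<\bar\sigma$: $s$ is the smallest power of two that is at least $C_0(\bar\sigma/\varepsilon)^q$, $b=(\bar\sigma/\max\{\varepsilon,\bar\nu\})^q$ and $\pi=1$.*

*The batch estimate is the plain average if $b=1$. Otherwise it is computed with the algorithm of Theorem 3.1.*

These choices give our main result.

**Theorem 4.8 (Minimax regret).** *Run `Robust-Track` with the refiners of Lemma 4.7. There is a constant $C$, depending only on $p$ and $M/m$, such that for all $T,\Phi,\Lambda$, every instance in $\mathcal I(\Phi,\Lambda)$ and every $\delta\in(0,1)$,*

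$$\mathbb P\Big(\mathrm{Reg}_T\le C\,\mathcal R\big(\Lambda+\log(2/\delta)\big)\Big)\ge1-\delta,\qquad\mathbb E[\mathrm{Reg}_T]\le C\,\mathcal R(\Lambda).$$

The expected regret matches Theorem 2.3 simultaneously in $T,\Phi,\Lambda,D,\sigma$ and $\nu$. High confidence costs as much as $\log(2/\delta)$ additional corruptions. Of the two resulting terms, $\nu T^{1/p}\log^{1/q}(2/\delta)$ is necessary. We do not claim that $D\log(2/\delta)$ is always necessary, but it is the smaller term once $T\ge(D/\nu)^p\log(2/\delta)$.

**Squared error.** By (1), the excess risk in round $t$ is at most $\frac M2\|\hat\theta_t-\theta_t\|^2$. The same algorithm controls this quantity too.

**Corollary 4.9.** *Suppose $D\le\sigma=\nu$, and let $\Lambda'=\Lambda+\log(2/\delta)$. With probability at least $1-\delta$,*

$$\sum_{t=1}^T\|\hat\theta_t-\theta_t\|^2\le C\begin{cases}\sigma^{4/3}\Phi^{2/3}T^{1/3}+\sigma^2\Lambda'\log(2T),&p=2,\\[2pt](\sigma^{2q}\Phi^2T^{q-1})^{1/(q+1)}+\sigma^2(\Lambda')^{2/q}T^{1-2/q},&p<2,\end{cases}$$

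*where $C$ depends only on $p$ and $M/m$.*

The left side is at least $\mathrm{Reg}_T^2/T$, so Theorem 2.3 shows that the drift terms are optimal whenever they are below the trivial bound $D^2T$. For $p=2$, Baby and Wang (2019) obtained this drift term up to logarithmic factors, for scalar data with sub-Gaussian noise and no corruption.

## 5 Conclusions

The minimax regret of online robust non-stationary estimation is given by (3). One algorithm attains it for every horizon, drift and corruption level, provided that the noise bounds are known. Our constants are large, and we have not optimized their dependence on $M/m$. The algorithm also keeps logarithmically many levels in memory, whereas clipped SGD keeps one vector. We do not know whether the optimal rate is achievable with $O(d)$ memory.

## References

- F. Abramovich, Y. Benjamini, D. Donoho, I. Johnstone (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*.
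- V. Aggarwal (2026). Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073.
- D. Baby, Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.
- D. Baby, Y.-X. Wang (2022). Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*.
- O. Besbes, Y. Gur, A. Zeevi (2015). Non-stationary stochastic optimization. *Operations Research*.
- J. Cutler, D. Drusvyatskiy, Z. Harchaoui (2023). Stochastic optimization under distributional drift. *JMLR*.
- J. Depersin, G. Lecué (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*.
- L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira (2016). Sub-Gaussian mean estimators. *Annals of Statistics*.
- I. Diakonikolas, D. Kane, A. Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.
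- G. Genalti, S. Bhatt, N. Gatti, A. M. Metelli (2025). Catoni-style change point detection for regret minimization in non-stationary heavy-tailed bandits. arXiv:2505.20051.
- A. Goldenshluger, A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*.
- D. Hsu, S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- C. Huang, K. Wang (2023). A stability principle for learning under non-stationarity. arXiv:2310.18304.
- A. Jain, A. Orlitsky, V. Ravindrakumar (2022). Robust estimation algorithms don't need to know the corruption level. arXiv preprint.
- S. Khodadadian (2026). Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.
- O. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
- G. Lugosi, S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*.
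- A. Mazzetto, E. Upfal (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- E. S. Page (1954). Continuous inspection schemes. *Biometrika*.
- A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar (2020). Robust estimation via robust gradient estimation. *JRSS B*.
- A. Sankararaman, B. Narayanaswamy (2023a). Online robust non-stationary estimation. *NeurIPS*.
- A. Sankararaman, B. Narayanaswamy (2023b). Online heavy-tailed change-point detection. *UAI*.
- S. Shekhar, A. Ramdas (2024). Reducing sequential change detection to sequential estimation. *ICML*.
- E. Y. N. Tang, Y. Chen, M. Li, Y. Yu (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
- N. Wiener (1939). The ergodic theorem. *Duke Mathematical Journal*.

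## Appendix A. Additional Related Work

### A.1 Estimation and Optimization under Drift

Besbes et al. (2015) give minimax rates under a known budget on the variation of the losses. Our drift lower bound uses the same device of independent blocks. Cutler et al. (2023) analyze the tracking error of stochastic gradient methods, and Khodadadian (2026) studies drifting affine fixed points.

Baby and Wang (2019, 2022), Huang and Wang (2023), and Mazzetto and Upfal (2023) adapt to unknown drift. They assume bounded or light-tailed observations and lose logarithmic or iterated-logarithmic factors. Aggarwal (2026) studies dynamic regret in online convex optimization with heavy-tailed gradients, which is a different objective from cumulative parameter error.

Replacing $\log B$ by $\log(B/K)$ without knowing $K$ has an offline analogue in false-discovery-rate thresholding (Abramovich et al., 2006).

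### A.2 Robust Estimation and Change Detection

For a fixed distribution, the optimal joint dependence on trace, operator norm, contamination and confidence is due to Lugosi and Mendelson (2021). Efficient algorithms appear in Depersin and Lecué (2022) and Diakonikolas et al. (2020). Jain et al. (2022) adapt to an unknown corruption level by intersecting balls. The two-point laws in our lower bounds are standard (Devroye et al., 2016).

Sankararaman and Narayanaswamy (2023b) and Tang et al. (2026) study online change detection under heavy tails, the latter with contamination as well. Their concern is false alarms and detection delay. Proposition 4.2 instead bounds the total number of mistakes over arbitrarily many changes, with no spacing condition.

## Appendix B. Proofs

We write $\lesssim$ for inequality up to a factor depending only on $p$ and $M/m$.

### B.1 Proof of Theorem 2.3

Centre $\Theta$ at the origin and let $e_1$ be a unit vector. For $w\in(0,1]$, let $P_\pm(\varepsilon,w)$ put mass $w$ at $\pm(\varepsilon/w)e_1$ and the rest at $0$. Its mean is $\pm\varepsilon e_1$ and its central $p$-th moment is at most $2\varepsilon^pw^{1-p}$. It therefore satisfies (2) whenever

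$$\varepsilon\le\nu w^{1/q}/2.\tag{7}$$

We bound the average regret over random instances, which is at most the worst case. An estimate that is independent of a uniform sign has expected distance at least $\varepsilon$ from $\pm\varepsilon e_1$.

**Step 1 (Noiseless terms).** Let $Z_t=\theta_t=\pm(D/2)e_1$, with one uniform sign for all rounds, and replace the first $\Lambda$ samples by $0$. The expected regret is at least $(D/2)\min\{T,1+\Lambda\}$.

Next let $Z_t=\theta_t=\pm\varepsilon e_1$, with a fresh sign in each round and $\varepsilon=\min\{D,\Phi/T\}/2$. The drift is at most $\Phi$, and the expected regret is at least $\min\{DT,\Phi\}/2$.

**Step 2 (Noise and drift).** Cut time into blocks of length $n$ and set $\varepsilon=\min\{D/2,\sigma n^{-1/q}/4\}$. Each block receives an independent target of norm $\varepsilon$. We show that the expected error in every round is at least $\varepsilon/2$, even if the learner is given all samples of the current block.

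If $\nu=\sigma$, use $P_\pm(\varepsilon,1/(2n))$, which satisfies (7). With probability at least $1/2$, independently of the sign, all samples in the block are zero. This proves the claim.

If $\nu<\sigma$, then $p=2$. Draw $\theta$ uniformly from $\{\pm\varepsilon/\sqrt d\}^d$ and use $\mathcal N(\theta,\sigma^2I/d)$, which satisfies (2) because $d\ge\sigma^2/\nu^2$. Flipping one coordinate changes the law of the block by at most $2n\varepsilon^2/\sigma^2\le1/8$ in KL divergence, hence by at most $1/4$ in total variation. Each coordinate thus has expected error at least $3\varepsilon/(4\sqrt d)$. The claim follows from $\|x\|\ge\|x\|_1/\sqrt d$.

With $n=T$ there is no drift, and the expected regret is at least $c\min\{DT,\sigma T^{1/p}\}$.

If $0<\Phi\le\sigma T$, take $n=\lceil(\sigma T/\Phi)^{q/(q+1)}\rceil$. The drift is at most $2\varepsilon T/n\le\Phi$, and the expected regret is at least $c\min\{DT,(\sigma T)^{q/(q+1)}\Phi^{1/(q+1)}\}$. If $\Phi>\sigma T$, this term is at most $\Phi$ and Step 1 covers it.

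**Step 3 (Corruption).** By Step 1 we may assume $1\le\Lambda\le T$. Use $P_\pm(\varepsilon,w)$ with one sign for all rounds, $w=\Lambda/(2T)$ and $\varepsilon=\min\{D,\nu w^{1/q}\}/2$. The adversary replaces nonzero samples by $0$ while its budget lasts. By Markov's inequality, the learner sees only zeros with probability at least $1/2$, independently of the sign. The expected regret is at least $\varepsilon T/2\ge c\min\{DT,\nu T^{1/p}\Lambda^{1/q}\}$.

The largest of these five bounds is at least a constant times $\mathcal R(\Lambda)$.

**Step 4 (Confidence).** Use the laws of Step 3 without corruption, with $w=\log(1/(2\delta))/(2T)\le1/2$. All samples vanish with probability $(1-w)^T\ge e^{-2wT}=2\delta$. On such data, the regrets under the two signs sum to at least $2\varepsilon T$. Hence one sign gives $\mathbb P(\mathrm{Reg}_T\ge\varepsilon T)\ge\delta$. Finally, $\log(1/(2\delta))\ge\frac13\log(2/\delta)$ for $\delta\le1/4$. ∎

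### B.2 Proof of Proposition 2.4

Let $w=T^{-1/q}$ and $\varepsilon=w^{1/q}/2$. The first instance draws clean samples from $P_+(\varepsilon,w)$, with $\sigma=1$ and $\Lambda=0$. The second has $Z_t=0$, $\sigma=1/T$ and $\Lambda=\lfloor2T^{1/p}\rfloor$, and its adversary simulates the first stream while its budget lasts. In both cases $\mathcal R(\Lambda)\le6T^{1/p}$.

The first stream has $T^{1/p}$ nonzero samples in expectation. Under the natural coupling, the two streams therefore coincide with probability at least $1/2$. On that event the two regrets sum to at least $\varepsilon T$. So one instance has expected regret at least $\varepsilon T/4=T^{1-1/q^2}/8$. The result follows from $1-1/q^2-1/p=1/(pq)$. ∎

### B.3 Proof of Proposition 4.2

Write $\rho=\pi e^{-b}/18$, $A=\sum_ix_i$ and $H=K\log_2(1+\pi B/K)$. Call $i$ *good* if $x_i=f_i=0$.

We use one accounting fact. At the last non-alarm index of an epoch, $W$ is at most $\pi$ times the length of the epoch. Hence

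$$\text{the total added to }W\text{ at non-alarm indices, over all epochs, is at most }\pi B.\tag{8}$$

**Step 1 (Faults alone rarely end an epoch).** For an epoch starting at $s$, let $W'_i$ be the value that $W$ would have at index $i$ if the conflicts were exactly the faults. Call the epoch *unlucky* if $f_s=1$, or if $W'_i>\pi(i-s)$ for some $i$ in the epoch.

The variable $W'_i$ is nondecreasing in each fault indicator. Conditionally on $\mathcal G_{s-1}$, these indicators are stochastically dominated by i.i.d. Bernoulli$(\rho)$ variables $\bar f_i$. Extend the latter to all $i\in\mathbb Z$, and put

$$\bar h_i=\sup_{n\ge0}\sum_{l=i-n+1}^i(2\bar f_l-1).$$

This sequence is stationary and satisfies $\bar h_i=\max\{\bar h_{i-1}+2\bar f_i-1,0\}$. It therefore dominates the counter that starts from zero at $s$.

Since $\mathbb E\,2^{2\bar f_i-1}\le3/4$, we have $\mathbb E\,2^{\bar h_i}\le\sum_{n\ge0}(3/4)^n=4$. Thus $\mathbb E[\bar f_i2^{\bar h_i}]=2\rho\,\mathbb E\,2^{\bar h_{i-1}}\le8\rho$. Applying (5) to the sequence $\bar f_i2^{\bar h_i}$ gives

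$$\mathbb P(\text{unlucky}\mid\mathcal G_{s-1})\le\rho+8\rho/\pi\le e^{-b}/2.$$

**Step 2 (Number of epochs).** Let $E$ count the epochs and $U$ the unlucky ones. Consider an epoch that is not unlucky, has no excused index, and on which $u_i$ is constant. Its anchor is within $r$ of $u_i$, so every conflict is a fault. Then $W\le W'$ throughout, and no alarm occurs. Only the last epoch can end without an alarm, so $E\le1+A+K+U$.

Epochs end at stopping times, and whether an epoch is unlucky is known when it ends. We may therefore apply (6) to the sequence of epochs, taking $\rho_l=e^{-b}/2$ if the $l$-th epoch exists and $\rho_l=0$ otherwise. This gives $U\le E/2+\zeta_1/b$ with $\zeta_1$ light. Hence

$$E\le2(1+A+K+\zeta_1/b).\tag{9}$$

**Step 3 (Time spent with a wrong anchor).** Call $i$ *stale* if it is not the first index of its epoch and the anchor is farther than $3r$ from $u_i$. Every good stale index is a conflict. Let $S$ count the stale indices, and $S'$ those that are stale and not good. Staleness of $i$ is $\mathcal G_{i-1}$-measurable, so (6) gives a light $\zeta_2$ with

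$$S'\le A+S/18+\zeta_2/b.\tag{10}$$

A *run* is a maximal interval of stale non-alarm indices on which $u_i$ is constant. Consider a run of length $l$ that has $l'$ indices that are not good, and that adds $w$ to $W$. It contains at least $l-l'$ conflicts and at most $l'$ other indices. If $l>2l'$, then $h\ge l-2l'$ at its last conflict, so $w\ge2^{l-2l'}$. In every case,

$$l\le2l'+\log_2(1+w).$$

A run starts either at a change of $u_i$ or at the second index of an epoch.

- There are at most $K$ runs of the first kind. By (8), concavity, and the monotonicity of $K\mapsto K\log_2(1+\pi B/K)$, their terms $\log_2(1+w)$ sum to at most $H$.
- There are at most $E$ other runs. For each of them $w\le\pi l\le l$. Since $\log_2(1+l)\le l/2+1$, we get $l\le4l'+2$.

Adding at most $E$ alarm indices gives $S\le4S'+H+3E$. Together with (10), this yields

$$S\le4E+6A+2H+6\zeta_2/b.\tag{11}$$

**Step 4 (The case $K\le\pi B$).** An index counted by $Q$ is the first of its epoch, or an alarm, or stale. So $Q\le2E+S$, and (9) and (11) give

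$$Q\le12+18A+12K+2H+(12\zeta_1+6\zeta_2)/b.$$

Here $K\le H$, so the claim holds with $\zeta=(2\zeta_1+\zeta_2)/3$.

**Step 5 (The case $K>\pi B$).** Now $H\ge\pi B$, because $\log_2(1+x)\ge x$ on $[0,1]$. If a good index is counted by $Q$, its output is not $y_i$, so it is a non-alarm conflict. By (8), there are at most $\pi B/2$ of these. By (6), at most $A+\pi B/18+\zeta/b$ indices are not good, with $\zeta$ light. Hence $Q\le A+H+\zeta/b$. ∎

### B.4 Proof of Theorem 4.6

For $j\ge1$, call round $t$ *$j$-bad* if $t\le2n_j$ or $\|c_{j,t}-\theta_t\|>8\varepsilon_j$. Let $N_j$ count the $j$-bad rounds. Since $\|c_0-\theta_t\|\le\varepsilon_0$, we regard no round as $0$-bad and set $N_0=0$.

**Step 1 (Applying the detector bound).** Fix $j\ge1$. For each complete block $i\ge2$, let $\bar u_i$ be the target in its last round. Excuse the block if any of the following holds:

- it is not calm;
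- it has at least $b_j$ corrupted rounds;
- at least half of the rounds of block $i-1$ are $(j-1)$-bad.

At most $V_j+\Lambda/b_j+2N_{j-1}/n_j$ blocks are excused.

The first and third conditions are determined before block $i$ starts. If neither holds, more than half of the points defining the hint lie within $8\varepsilon_{j-1}+\varepsilon_j=577\varepsilon_j$ of $\bar u_i$. The hint is then within $1731\varepsilon_j$ of $\bar u_i$. Call a block a fault if it is not excused and $\|y_i-\bar u_i\|>\varepsilon_j$. By Definition 4.4, a fault has conditional probability at most $\pi_je^{-b_j}/18$.

Set $u_2=\bar u_2$. For $i>2$, keep $u_i=u_{i-1}$ if $\|\bar u_i-u_{i-1}\|\le\varepsilon_j$, and otherwise set $u_i=\bar u_i$. This sequence is deterministic, stays within $\varepsilon_j$ of $\bar u_i$, and changes at most $\Phi/\varepsilon_j$ times. Proposition 4.2 applies with $r=2\varepsilon_j$ and $B\le T/n_j$. The number $Q_j$ of detector mistakes therefore satisfies, for a light $\zeta_j$,

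$$Q_j\le18\big(1+V_j+H_j+2N_{j-1}/n_j+(\Lambda+\zeta_j)/b_j\big).$$

**Step 2 (A recursion across levels).** Suppose the output after block $i\ge2$ is not a mistake and block $i+1$ is calm. Then the centre is within $6\varepsilon_j+\varepsilon_j+\varepsilon_j$ of every target in block $i+1$. Thus $N_j\le n_j(2+V_j+Q_j)$, which gives

$$N_j\le36N_{j-1}+20n_j\big[1+V_j+H_j+(\Lambda+\zeta_j)/b_j\big].$$

Multiply by $\varepsilon_j^a$, use $36\varepsilon_j^a\le\varepsilon_{j-1}^a/2$, and sum over $j\le J$. We obtain

$$\sum_{j=1}^J\varepsilon_j^aN_j\le40\sum_{j=1}^J\varepsilon_j^an_j\big[1+V_j+H_j+(\Lambda+\zeta)/b_j\big].\tag{12}$$

Here $\zeta$ is the average of the $\zeta_j$ with deterministic weights proportional to $\varepsilon_j^an_j/b_j$, so it is light.

**Step 3 (Combining the levels).** Suppose round $t$ is not $l$-bad for any $l\le j$. Then the algorithm selects a level that is at least $j$, and

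$$\|\hat\theta_t-\theta_t\|\le8\varepsilon_j+\sum_{l>j}8(\varepsilon_l+\varepsilon_{l-1})\le17\varepsilon_j.$$

Considering the first level at which $t$ is bad, if there is one, gives

$$\|\hat\theta_t-\theta_t\|^a\le17^a\Big(\varepsilon_J^a+\sum_{j=1}^J(72\varepsilon_j)^a\,\mathbf 1\{t\text{ is }j\text{-bad}\}\Big).$$

Sum over $t$ and apply (12). ∎

### B.5 Proof of Lemma 4.7

**Step 1 (Contraction).** Let $\mu_t(v)=v-\frac m{M^2}\nabla F_t(v)$. By (1),

$$\|\mu_t(v)-\theta_t\|^2\le(1-m^2/M^2)\|v-\theta_t\|^2\le(1-\lambda)^2\|v-\theta_t\|^2.$$

Put $r_l=\max\{\varepsilon,\,2000\varepsilon(1-\lambda/2)^l\}$, so that $\|v_0-u\|\le r_0$ and $r_k=\varepsilon$. If $\|v_l-u\|\le r_l$, then every round $t$ of the next batch satisfies

$$\|\mu_t(v_l)-u\|\le(1-\lambda)r_l+2\beta\varepsilon\le(1-3\lambda/4)r_l.\tag{13}$$

Say that the batch *succeeds* if its estimate lies within $\lambda r_l/4$ of the convex hull of these points $\mu_t(v_l)$. Projection onto $\Theta$ does not increase the distance to $u$. A success therefore gives $\|v_{l+1}-u\|\le(1-\lambda/2)r_l\le r_{l+1}$.

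Condition on the history before a batch, and assume $\|v_l-u\|\le r_l$. By a union bound over the $k$ batches, it suffices to show that the probability of failing with fewer than $b$ corruptions is at most $\tau=\pi e^{-b}/(18k)$.

The clean vectors $v_l-\frac m{M^2}g(Z_t,v_l)$ are conditionally independent, with means $\mu_t(v_l)$ and central $p$-th moments at most $\sigma^p$. If $p=2$, their covariances are at most $\nu^2I$.

**Step 2 (The case $b=1$).** Only uncorrupted batches matter. By (4) and Markov's inequality, the clean average fails with probability at most

$$\Big(\frac{8\sigma}{\lambda\varepsilon}\Big)^ps^{1-p}\le\frac1{50k}\Big(\frac{\bar\sigma}\varepsilon\Big)^ps^{1-p}\le\frac\pi{50k}\le\tau.$$

In the fine case, the middle inequality uses $q(p-1)=p$.

**Step 3 (The case $b>1$).** Here $p=2$, $\pi=1$ and $b=\min\{\bar\sigma^2/\varepsilon^2,\sigma^2/\nu^2\}$. The vectors need not be identically distributed, so we resample them before applying Theorem 3.1.

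Let $\alpha\le\min\{\alpha_0,1\}$ be a small constant depending only on $\lambda$, and set

$$N=\lceil4\alpha^{-1}\log(2/\tau)\rceil,\qquad G=\lceil8N/\alpha\rceil.$$

Both are at most $b$ times a constant depending on $\lambda$. Since $s\ge C_0\bar\sigma^2/\varepsilon^2$, a large enough $C_0$ ensures

$$G\le s,\qquad2G\nu^2/s\le\varepsilon^2,\qquad2G\sigma^2/(sN)\le\alpha\varepsilon^2.\tag{14}$$

Form $G$ disjoint groups of $\lfloor s/G\rfloor\ge s/(2G)$ rounds each, and average the vectors within each group. Draw $N$ group indices independently and uniformly. Give the corresponding averages to the algorithm of Theorem 3.1, with $\varsigma^2=2r_l^2$.

Let $\bar P$ be the law of the clean average of a uniformly chosen group, and let $\Sigma$ be its covariance. The mean of $\bar P$ lies in the convex hull from Step 1. By (13), all group means lie within $r_l$ of $u$. The law of total covariance, (14) and $N\ge1/\alpha$ then give

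$$\|\Sigma\|_{\rm op}\le2G\nu^2/s+r_l^2\le2r_l^2,\qquad\frac{\operatorname{tr}\Sigma}N\le\frac{2G\sigma^2/s+r_l^2}N\le2\alpha r_l^2.$$

For the analysis, define an ideal sample as follows. Use the clean group average at the first occurrence of each index, and an independent copy of it at every repeat. This sample is i.i.d. from $\bar P$. The actual input differs from it only at repeats and at first occurrences of corrupted groups.

The number of repeats is dominated by a Binomial$(N,\alpha/8)$ variable. It exceeds $\alpha N/2$ with probability at most $\exp((e-1)\alpha N/8-\alpha N/2)\le e^{-\alpha N/4}\le\tau/2$. Also $b\le\alpha N/4$. Outside that event, a batch with fewer than $b$ corruptions therefore alters at most $\alpha N$ entries of the ideal sample.

By Theorem 3.1, except with further probability $e^{-\alpha N}\le\tau/2$, the estimate is then within $2C\sqrt{2\alpha}\,r_l$ of the mean of $\bar P$. For small enough $\alpha$, this is at most $\lambda r_l/4$. ∎

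### B.6 Proofs of Theorem 4.8 and Corollary 4.9

The block lengths are $k$ times nondecreasing powers of two and tend to infinity, as Algorithm 1 requires. Let $\Lambda'=\Lambda+\log(2/\delta)$ and

$$\varepsilon_*=\max\big\{(\sigma^q\Phi/T)^{1/(q+1)},\ \sigma T^{-1/q},\ \nu(\Lambda'/T)^{1/q}\big\}.$$

All outputs lie in $\Theta$, so $\mathrm{Reg}_T\le DT$. It remains to prove $\mathrm{Reg}_T\lesssim T\varepsilon_*+\Phi+D(1+\Lambda')$. This is immediate if $\varepsilon_*>D$.

Otherwise, let $J$ be the largest index with $\varepsilon_J\ge\varepsilon_*$, so that $\varepsilon_J\le72\varepsilon_*$. Apply Theorem 4.6 with $a=1$, and work on the event $\zeta\le\log(2/\delta)$, which has probability at least $1-\delta$. If $\Phi=0$, all terms (A) vanish.

**Step 1 (Coarse levels).** At levels with $\varepsilon_j\ge\bar\sigma$, we have $n_j=k$ and $b_j=1$. Terms (B) and (C) thus sum to at most $kD(1+\Lambda')$.

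These levels share the same blocks. A pair of consecutive blocks with path length $x$ contributes to $V_j$ only if $\varepsilon_j<x/\beta$, and such $\varepsilon_j$ sum to at most $2x/\beta$. The path lengths of all pairs sum to at most $2\Phi$. Hence $\sum_j\varepsilon_jV_j\le4\Phi/\beta$ over the coarse levels.

Let $\omega=q/(q+1)$. Since $\log(1+x)\le x^\omega/\omega$,

$$\varepsilon_jH_j\le\Phi\log_2\Big(1+\frac{\bar\sigma T}\Phi\Big(\frac{\bar\sigma}{\varepsilon_j}\Big)^{p-1}\Big)\lesssim(\sigma T)^\omega\Phi^{1-\omega}\Big(\frac{\bar\sigma}{\varepsilon_j}\Big)^{(p-1)\omega}.$$

Over the coarse levels, this geometric series sums to $\lesssim T\varepsilon_*$.

**Step 2 (Fine levels).** At levels $j\le J$ with $\varepsilon_j<\bar\sigma$, put $z_j=\varepsilon_*/\varepsilon_j\le1$. Lemma 4.7 gives $n_j\lesssim(\sigma/\varepsilon_j)^q$ and $n_j/b_j\lesssim1+(\nu/\varepsilon_j)^q$. By the definition of $\varepsilon_*$,

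$$\varepsilon_jn_j(1+\Lambda'/b_j)\lesssim T\varepsilon_*z_j^{q-1}+\varepsilon_j\Lambda',\qquad n_j\Phi\lesssim T\varepsilon_*z_j^q.\tag{15}$$

Using $V_j\lesssim\Phi/\varepsilon_j$, $\log(1+x)\le4x^{1/4}$ and $q\ge2$, we get

$$\varepsilon_jn_j(V_j+H_j)\lesssim n_j\Phi+(n_j\Phi)^{3/4}(T\varepsilon_j)^{1/4}\lesssim T\varepsilon_*z_j^{5/4}.\tag{16}$$

The $z_j$ form a geometric sequence bounded by $1$. The fine levels therefore contribute $\lesssim T\varepsilon_*+D\Lambda'$, which proves the high-probability bound.

**Step 3 (Expectation).** For $L\ge0$, we have $(\Lambda+L)^{1/q}\le\Lambda^{1/q}+1+L$. Since $\nu\le\sigma$, this gives $\mathcal R(\Lambda+L)\le(2+L)\mathcal R(\Lambda)$. The algorithm does not depend on $\delta$, so integrating the tail bound proves the bound on $\mathbb E[\mathrm{Reg}_T]$.

**Step 4 (Squared error).** Assume $D\le\sigma=\nu$. Then all levels are fine and $b_j=1$. Since $\Lambda'\ge\log2$, the quantity $T\varepsilon_*^2$ is at most a constant times the bound of Corollary 4.9. This settles the case $\varepsilon_*>D$.

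Otherwise, apply Theorem 4.6 with $a=2$ and the same $J$, again on the event $\zeta\le\log(2/\delta)$. By (16), terms (A) sum to $\lesssim T\varepsilon_*^2\sum_jz_j^{1/4}\lesssim T\varepsilon_*^2$. Terms (B) and (C) at level $j$ are $\lesssim\sigma^q\varepsilon_j^{2-q}\Lambda'$.

- If $p<2$, this is at most $T\varepsilon_*^2z_j^{q-2}$ with $q>2$, and the sum is $\lesssim T\varepsilon_*^2$.
- If $p=2$, it equals $\sigma^2\Lambda'$, and there are $J\le\log_{72}\sqrt T$ levels.

This proves Corollary 4.9. ∎

## Appendix C. Computational Complexity of `Robust-Track`

**Proposition C.1.** *In round $t$, only $O(\log(2+tD/\sigma))$ levels need to be maintained. If $\nu=\sigma$, each uses $O(d)$ memory and, per round, at most one gradient evaluation, at most one projection onto $\Theta$, and $O(d)$ arithmetic operations. If $\nu<\sigma$, the arithmetic cost per level is polynomial in $d$ and $t$. The constants depend only on $p$ and $M/m$.*

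*Proof.* While $t\le n_j$, level $j+1$ is in its first block and has seen only the centre $c_0$ from level $j$, so it needs no state. Since $n_j\ge\sigma/\varepsilon_j=72^j\sigma/D$, the first claim follows.

For $j\ge2$, the list that defines a hint has at most $n_j/n_{j-1}\le2C_072^q$ distinct points. For $j=1$ it has one. These points can be stored with their multiplicities, so a median costs $O(d)$ operations. A detector stores one anchor and three numbers.

If $\nu=\sigma$, a refiner stores only its iterate and a running sum. Otherwise, it also stores the group averages and runs the algorithm of Theorem 3.1 once per batch. ∎
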